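# A short proof of Ritov's convergence theorem for the single-loop maximal correlation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritov (1987) showed that the single-loop maximal correlation algorithm of Breiman and Friedman converges exponentially fast, and that a symmetrized, damped version reaches the optimum from an open dense set of starting points. We give a short, self-contained proof. We assume that the sum of the predictor spaces is closed, that the correlation operator is compact and nonzero, and that the step sizes are at most one and bounded away from zero. The rate comes from Temple's inequality. The density comes from the monotonicity of Rayleigh quotients in the power method, applied to the difference of two runs of the algorithm.

## 1. Introduction.

Let $S_0,\dots,S_k$ be closed subspaces of a real Hilbert space, with orthogonal projections $P_0,\dots,P_k$, and put $S=S_1+\dots+S_k$. The maximal correlation problem of Breiman and Friedman (1985) is to

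$$\text{minimize } \|s_0+u\|^2 \text{ over } u\in S \text{ and } s_0\in S_0 \text{ with } \|s_0\|=1. \tag{1.1}$$

In statistics, $S_0$ consists of centered functions of a response and $S_j$ of centered functions of the $j$-th predictor.

The single-loop algorithm alternates an exact minimization in $s_0$ with one sweep of projections. The sweep is either

$$T=(I-P_k)\cdots(I-P_1) \tag{1.2}$$

or its symmetric form

$$T=(I-P_1)\cdots(I-P_{k-1})(I-P_k)(I-P_{k-1})\cdots(I-P_1). \tag{1.3}$$

Given $u_1\in S$ and step sizes $\alpha_i$ fixed in advance, the iterates are defined by

$$v_i=P_0u_i/\|P_0u_i\|,\qquad u_{i+1}-v_i=[(1-\alpha_i)I+\alpha_iT](u_i-v_i), \tag{1.4}$$

and the value reached at step $i$ is $c_i=\|u_i-v_i\|^2$. Breiman and Friedman proposed (1.2) with $\alpha_i=1$.

Under a compactness condition and an angle condition, and for $0<\alpha^*\le\alpha_i\le1$, Ritov (1987) proved that $c_i$ and $u_i$ converge exponentially fast. For (1.3) and $\alpha_i<1$ he proved that the limit solves (1.1) for an open dense set of $u_1$. (See also Ritov (1990). Our comparisons are with the 1987 report.) He obtains the rate from estimates on an eigenvector expansion. For the density he analyzes the spectrum of the linearized iteration, follows its moving unstable subspace with the theorem of Davis and Kahan (1970), and removes the non-optimal eigenvalues one at a time.

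Here two inequalities for a single step give the rate, with explicit constants (Lemma 2). For the density, the difference of two runs obeys an exact linear recursion with positive self-adjoint coefficients (Lemma 4). Two applications of the Cauchy–Schwarz inequality to this recursion replace the whole analysis of unstable subspaces (Lemma 5). No invariant splitting, stable manifold or perturbation theory of eigenspaces is needed. We also drop the report's normalization $c_1<1$.

Several ingredients are borrowed. From Ritov we keep the monotonicity of $c_i$, the change of inner product, the openness of the iteration maps and the plan of comparing two runs. Jin et al. (2017) also compare two runs that differ in a direction of negative curvature. The function $\phi$ below is, up to sign and scaling, that of Auchmuty (1989). Lemma 3 follows the usual Łojasiewicz scheme; see Attouch and Bolte (2009) and, for eigenvalue problems, Liu, Wu and So (2015). Knyazev and Neymeyr (2009) use Temple's inequality for a related preconditioned eigenvalue iteration. Lemma 5 is a discrete relative of the logarithmic convexity method of Agmon and Nirenberg (1967).

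The closest later results known to us are finite dimensional. Liu, Song and Xia (2025) treat the case $T=0$ with a constant step. There the recursion is diagonal in an eigenbasis, which is not true for general $T$. Lee et al. (2019) and, for varying steps, Muşat and Boumal (2026) prove general results on the avoidance of saddle points by means of center-stable manifolds or sets.

## 2. Preliminaries.

Write $P$ for the orthogonal projection on $S$ and $Q=PP_0P:S\to S$. Our assumptions are:

**A1:** $Q$ is compact and nonzero.

**A2:** $S$ is closed.

Condition A2 is implicit in the existence of $P$. It also follows from Ritov's angle condition, in the form in which his Lemma 1 uses it: for $j<k$ and $V_j=S_{j+1}+\dots+S_k$, the unit sphere of $E_j=S_j\cap(S_j\cap V_j)^\perp$ has positive distance from $V_j$. Indeed, both components of a Cauchy sequence in $E_j+V_j=S_j+V_j$ are then Cauchy, and downward induction on $j$ gives A2.

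Let $\sigma(Q)\subset[0,1]$ be the spectrum of $Q$, let $\sigma_0$ be the largest eigenvalue, and let $N(\cdot)$ denote a null space. By A1, every nonempty subset of $\sigma(Q)$ has a largest element. For $\sigma\ge0$ we may therefore define

$$\sigma^-=\max\{s\in\sigma(Q)\cup\{0,-1\}: s<\sigma\}.$$

Put

$$\phi(u)=2\|P_0u\|-\|u\|^2,\qquad u\in S.$$

Then $1-\phi(u)$ is the minimum over $s_0$ in (1.1), and $c_i=1-\phi(u_i)$. A step of the algorithm is defined on $\Omega=\{u\in S:P_0u\ne0\}$, which is open and dense in $S$ by A1. We call $u_1$ *admissible* if all the iterates lie in $\Omega$, that is, if (1.4) defines an infinite sequence. For $u\in\Omega$ let

$$t=\|P_0u\|,\qquad w=Qu/t,\qquad g=u-w.$$

Subscripts and primes on $t,w,g,\phi$ refer to the corresponding point $u$.

**Proposition 1.** *Let $u\in\Omega$.*

*i) We have $\|w\|\le1$, $\langle u,w\rangle=t$, and $|\langle x,w\rangle|\le\|P_0x\|$ for $x\in S$. Moreover,*

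$$\phi(u)=\|w\|^2-\|g\|^2,\qquad \phi(x)\ge\|w\|^2-\|x-w\|^2\quad(x\in S). \tag{2.1}$$

*ii) The vector $z=Q^{1/2}u/t$ satisfies $\|z\|=1$, $\langle z,Qz\rangle=\|w\|^2$ and $\|(Q-tI)z\|\le\|g\|$.*

*iii) The recursion (1.4) is equivalent to*

$$u_{i+1}=w_i+[(1-\alpha_i)I+\alpha_iT]g_i=u_i-\alpha_i(I-T)g_i. \tag{2.2}$$

**Proof.**

i) Let $v=P_0u/t$, a unit vector of $S_0$. Then $w=Pv$ and $\langle x,w\rangle=\langle P_0x,v\rangle$, which gives the first three claims. Hence $\phi(x)\ge2\langle x,w\rangle-\|x\|^2$, with equality at $x=u$. This is (2.1).

ii) Use $t^2=\langle u,Qu\rangle$, $Q^{1/2}z=w$ and $(tI-Q)z=Q^{1/2}g$.

iii) The vector $v_i-w_i$ lies in $S^\perp$, on which $T$ is the identity. So $v_i$ may be replaced by $w_i$ in the second equation of (1.4). □

Parts (i) and (ii) give $\phi\le\sigma_0$ on $\Omega$, and $\phi\le0$ elsewhere. Thus any $u$ with $\phi(u)=\sigma_0$ yields a solution of (1.1).

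## 3. Main result.

**Theorem.** *Assume A1, A2 and $0<\alpha^*\le\alpha_i\le1$.*

*i) Let $T$ be given by (1.2) or (1.3), and let $u_1$ be admissible, as it is whenever $c_1<1$. Then $c_i$ decreases to a limit $c_\infty$, the number $\sigma_\infty=1-c_\infty$ belongs to $\sigma(Q)$, and $u_i$ converges to some $u_\infty\in N(\sigma_\infty I-Q)$ with $\|u_\infty\|^2=\sigma_\infty$.*

*There are $\gamma>0$, $b\in(0,1)$ and $C$, depending on $u_1$ only through $\sigma_\infty$, such that $c_m-c_\infty\le\gamma$ implies*

$$c_i-c_\infty\le b^{2(i-m)}(c_m-c_\infty),\qquad \|u_i-u_\infty\|\le Cb^{\,i-m}(c_m-c_\infty)^{1/2},\qquad i\ge m. \tag{3.1}$$

*For each $\bar c<1$, one choice of $\gamma,b,C$ serves all $u_1$ with $c_1\le\bar c$.*

*ii) Let $T$ be given by (1.3), and let $\alpha_i<1$ for every $i$. Then the set $G$ of admissible $u_1$ for which $u_\infty$ is a nonzero element of $N(\sigma_0I-Q)$ is open and dense in $S$.*

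When $c_1<1$ the limit is automatically nonzero. As in Ritov's Lemma 4, the uniformity in (i) concerns the constants. The index $m$ cannot in general be bounded uniformly; see the Remark at the end.

Lemmas 1–3 prove (i), and Lemmas 4–6 prove (ii). From now on $T$ is regarded as an operator on $S$.

The first lemma is known; see Badea, Grivaux and Müller (2010). We include the standard argument from the theory of the Schwarz method (Lions, 1988).

**Lemma 1.** $\|T\|<1$. *In case (1.3), $T$ is also self-adjoint and nonnegative.*

**Proof.** Consider (1.2). For $x\in S$ let $y_0=x$ and $y_j=(I-P_j)y_{j-1}$. By Pythagoras' theorem,

$$\Delta:=\|x\|^2-\|Tx\|^2=\sum_{j=1}^k\|y_j-y_{j-1}\|^2,$$

so $\|x-y_j\|\le(k\Delta)^{1/2}$. By A2 and the open mapping theorem, $x=\sum_1^k s_j$ with $s_j\in S_j$ and $\sum\|s_j\|\le L\|x\|$, where $L$ does not depend on $x$. Since $y_j\perp S_j$,

$$\|x\|^2=\sum_{j=1}^k\langle s_j,x-y_j\rangle\le L\|x\|(k\Delta)^{1/2}.$$

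Thus $\|T\|^2\le1-1/(kL^2)$. The operator (1.3) is $T^*T$ with $T$ as in (1.2). □

Put $\kappa=\alpha^*(1-\|T\|)\in(0,1]$.

**Lemma 2.**

*i) If $u_i\in\Omega$, then $\phi_{i+1}-\phi_i\ge\kappa\|g_i\|^2$.*

*ii) If $u\in\Omega$, $\sigma\ge0$, $\gamma>0$ and $\phi(u)\ge\sigma^-+\gamma$, then $\sigma-\phi(u)\le(1+1/\gamma)\|g\|^2$.*

**Proof.**

i) By (2.2), $\|u_{i+1}-w_i\|\le(1-\kappa)\|g_i\|$. By (2.1),

$$\phi_{i+1}-\phi_i\ge\|g_i\|^2-\|u_{i+1}-w_i\|^2\ge\kappa\|g_i\|^2.$$

ii) Take $z$ from Proposition 1(ii), and let $r=\langle z,Qz\rangle=\phi(u)+\|g\|^2$. There is no spectrum in $(\sigma^-,\sigma)$, so

$$0\le\langle(Q-\sigma^-I)z,(Q-\sigma I)z\rangle=\|(Q-rI)z\|^2-(r-\sigma^-)(\sigma-r).$$

This is Temple's inequality. Since $rz$ is the multiple of $z$ nearest to $Qz$, we have $\|(Q-rI)z\|\le\|(Q-tI)z\|\le\|g\|$. Also $r-\sigma^-\ge\gamma$. Hence $\sigma-r\le\|g\|^2/\gamma$, which is the claim. □

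Since $\phi\le0$ outside $\Omega$, part (i) shows that a run stays in $\Omega$ once $\phi_i>0$. In particular, $u_1$ is admissible if $c_1<1$.

**Lemma 3.** *Let $u_1$ be admissible. Then $\phi_i$ increases to some $\sigma\in\sigma(Q)$, and $u_i\to u_\infty$, where $Qu_\infty=\sigma u_\infty$ and $\|u_\infty\|^2=\sigma$. Put $\delta_i=\sigma-\phi_i$. If $\gamma>0$ and $\phi_m\ge\sigma^-+\gamma$, then for $i\ge m$*

$$\delta_{i+1}\le b^2\delta_i,\qquad \max\{\|u_i-u_\infty\|,\ \|w_i-u_\infty\|,\ |t_i-\sigma|\}\le C\delta_i^{1/2}, \tag{3.2}$$

*where $b=\{1-\kappa\gamma/(1+\gamma)\}^{1/2}$ and $C=5\kappa^{-1/2}(1-b)^{-1}$.*

**Proof.** By Lemma 2(i), $\phi_i$ increases to a limit $\sigma\le\sigma_0$, and $g_i\to0$. By (2.1), $\sigma\ge0$. As $\sigma^-<\sigma$, a pair $\gamma,m$ as in the statement exists. For any such pair, Lemma 2 gives

$$\frac{\kappa\gamma}{1+\gamma}\,\delta_i\le\kappa\|g_i\|^2\le\delta_i-\delta_{i+1},\qquad i\ge m.$$

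Hence $\delta_{i+1}\le b^2\delta_i$ and $\|u_{i+1}-u_i\|\le2\|g_i\|\le2(\delta_i/\kappa)^{1/2}$. Summing a geometric series, we find that $u_i$ and $w_i=u_i-g_i$ have a common limit $u_\infty$, with

$$\|u_i-u_\infty\|\le\tfrac25C\delta_i^{1/2},\qquad\|w_i-u_\infty\|\le\tfrac35C\delta_i^{1/2}.$$

Now (2.1) gives $\|u_\infty\|^2=\sigma\le1$, and (3.2) follows from

$$t_i-\sigma=\langle u_i-u_\infty,w_i\rangle+\langle u_\infty,w_i-u_\infty\rangle.$$

Passing to the limit in $Qu_i=t_iw_i$ gives $Qu_\infty=\sigma u_\infty$. Finally, the unit vectors $z_i$ of Proposition 1(ii) satisfy $(Q-\sigma I)z_i\to0$, so $\sigma\in\sigma(Q)$ even if $u_\infty=0$. □

Here $\sigma=\sigma_\infty$ and $\delta_i=c_i-c_\infty$, so the choice $\gamma=(\sigma-\sigma^-)/2$ gives (3.1). If $c_1\le\bar c<1$, then $\sigma_\infty$ lies in the finite set $\sigma(Q)\cap[1-\bar c,1]$. Over this set we take the smallest $\gamma$ and the largest $b$ and $C$. This proves part (i) of the theorem.

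In Lemmas 4–6 we assume the hypotheses of part (ii). By Lemma 1,

$$[x,y]=\langle(I-T)^{-1}x,y\rangle$$

is an inner product on $S$, and $\|x\|^2\le[x,x]\le\|x\|^2/\kappa$. Let $f_i:\Omega\to S$ be the map $u_i\mapsto u_{i+1}$. To two points $u,u'\in\Omega$ we attach a number $\tau$, a vector $\bar w$ and a self-adjoint operator $K$:

$$\tau=\frac{2tt'}{t+t'},\qquad \bar w=\frac{tw+t'w'}{t+t'},\qquad Kx=Qx-\tau x-\langle\bar w,x\rangle\bar w. \tag{3.3}$$

**Lemma 4.** *Let $D=I+(\alpha_i/\tau)(I-T)K$.*

*i) $f_i(u')-f_i(u)=D(u'-u)$.*

*ii) $D$ is self-adjoint for $[\cdot,\cdot]$, and $[x,Dx]\ge(1-\alpha_i)[x,x]$.*

*iii) $f_i$ is continuous and open.*

**Proof.**

i) Let $d=u'-u$. Since $\bar w=Q(u+u')/(t+t')$, we have $\langle\bar w,d\rangle=t'-t$. Therefore

$$Kd+\tau d=t'w'-tw-(t'-t)\bar w=\tau(w'-w).$$

So $g'-g=-Kd/\tau$, and (2.2) gives the claim.

ii) We have

$$[x,Dy]=[x,y]+(\alpha_i/\tau)\langle x,Ky\rangle, \tag{3.4}$$

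which is symmetric in $x$ and $y$. As $\bar w$ is a convex combination of $w$ and $w'$, Proposition 1(i) gives $\langle\bar w,x\rangle^2\le\langle x,Qx\rangle$. Hence $\langle x,Kx\rangle\ge-\tau\|x\|^2\ge-\tau[x,x]$.

iii) The operator $D=D(u,u')$ is norm continuous in $(u,u')$. By (i), $f_i$ is therefore continuously differentiable, with derivative $D(u,u)$. This is invertible by (ii), so the inverse function theorem applies. □

The next lemma is the main step toward density.

**Lemma 5.** *Let $u_1,u_1'$ be admissible, let $d_i=u_i'-u_i$, and let $K_i$ be the operator (3.3) of the pair $u_i,u_i'$. If $d_m\neq0$, then*

$$\frac{\langle d_m,K_md_m\rangle}{[d_m,d_m]}\le\sum_{i\ge m}\|K_{i+1}-K_i\|. \tag{3.5}$$

**Proof.** Let $i\ge m$. By Lemma 4, $d_{i+1}=D_id_i$ with $D_i$ positive definite and self-adjoint for $[\cdot,\cdot]$. In particular $d_i\ne0$. Put

$$\rho_i=\frac{\langle d_i,K_id_i\rangle}{[d_i,d_i]},\qquad\beta_i=\frac{\alpha_i}{\tau_i},\qquad\mu_j=[d_i,D_i^{\,j}d_i]>0.$$

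The Cauchy–Schwarz inequalities for the forms $[x,y]$ and $[x,D_iy]$ give $\mu_1^2\le\mu_0\mu_2$ and $\mu_2^2\le\mu_1\mu_3$. By (3.4) this reads

$$1+\beta_i\rho_i=\frac{\mu_1}{\mu_0}\le\frac{\mu_2}{\mu_1}\le\frac{\mu_3}{\mu_2}=1+\beta_i\frac{\langle d_{i+1},K_id_{i+1}\rangle}{[d_{i+1},d_{i+1}]}.$$

Since $\|x\|^2\le[x,x]$ and $\mu_2=[d_{i+1},d_{i+1}]$, we obtain

$$\rho_{i+1}\ge\rho_i-\|K_{i+1}-K_i\|,\qquad [d_{i+1},d_{i+1}]\ge(1+\beta_i\rho_i)^2[d_i,d_i].$$

If (3.5) fails, the first inequality gives $\inf_{i\ge m}\rho_i>0$. Also $\inf\beta_i>0$, because $t_i$ and $t_i'$ are bounded. The second inequality then makes $d_i$ unbounded, although both runs converge by Lemma 3. □

**Lemma 6.** *$G$ is open and dense in $S$.*

**Proof.** Let $\Omega_m$ be the set of $u_1$ for which $u_1,\dots,u_m\in\Omega$. By Lemma 4(iii) and induction, $\Omega_m$ is open and dense, and $u_1\mapsto u_m$ is continuous and open on it. By Baire's theorem the admissible points are dense.

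By Lemma 3, an admissible $u_1$ belongs to $G$ exactly when $\sigma_\infty=\sigma_0$. Since $\phi_i$ increases and $\sigma_0^-\ge0$,

$$G=\bigcup_m\{u_1\in\Omega_m:\phi(u_m)>\sigma_0^-\},$$

which is open.

Now let $U\subset S$ be open and nonempty. Choose an admissible $u_1\in U$ whose value $\sigma=\sigma_\infty$ is as large as possible. We must show that $\sigma=\sigma_0$. Suppose that $\sigma<\sigma_0$, and fix a unit vector $e\in N(\sigma_0I-Q)$. Let $\gamma=(\sigma-\sigma^-)/2$, with $b$ as in Lemma 3.

Given $0<\eta<\gamma^{1/2}$, choose $m$ with $\phi(u_m)>\sigma-\eta^2$. Consider the points $u_1'\in U\cap\Omega_m$ such that

$$\phi(u_m')>\sigma-\eta^2,\qquad d_m=u_m'-u_m\ne0,\qquad \big\|\,d_m/\|d_m\|-e\,\big\|<\eta. \tag{3.6}$$

They form an open set. It is nonempty, because the image of $U\cap\Omega_m$ at time $m$ is open and so contains $u_m+se$ for all small $s>0$. Choose an admissible $u_1'$ in this set. Its value $\sigma'_\infty\in\sigma(Q)$ exceeds $\sigma^-$ by (3.6) and is at most $\sigma$ by maximality. So it equals $\sigma$, and (3.2) applies to both runs from time $m$ on.

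Let $\bar u=(u_\infty+u_\infty')/2$ and $K_\infty x=Qx-\sigma x-\langle\bar u,x\rangle\bar u$, so that $\|K_\infty\|\le3$. With constants independent of $\eta$, $m$, $i$ and $u_1'$, we claim that

$$\|K_i-K_\infty\|\le|\tau_i-\sigma|+2\|\bar w_i-\bar u\|=O(\eta b^{\,i-m}),\qquad i\ge m. \tag{3.7}$$

The inequality holds because $\|\bar w_i\|,\|\bar u\|\le1$. The number $\tau_i$ lies between $t_i$ and $t_i'$, so (3.2) bounds $|\tau_i-\sigma|$. With $\theta_i=t_i/(t_i+t_i')$,

$$\bar w_i-\bar u=\theta_i(w_i-u_\infty)+(1-\theta_i)(w_i'-u_\infty')+(\theta_i-\tfrac12)(u_\infty-u_\infty').$$

The first two terms are bounded by (3.2). The last vanishes if $\sigma=0$. If $\sigma>0$, then $2t_i\ge\phi_i\ge\sigma/2$, and likewise for $t_i'$. Hence $|\theta_i-\frac12|\le|t_i-t_i'|/\sigma$, and (3.2) applies again. This proves (3.7).

Since $\bar u\in N(\sigma I-Q)$, it is orthogonal to $e$. Using (3.6) and (3.7), and then Lemma 5, we get

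$$\begin{aligned}\sigma_0-\sigma=\langle e,K_\infty e\rangle&=\frac{\langle d_m,K_md_m\rangle}{\|d_m\|^2}+O(\eta)\\&\le\frac1\kappa\sum_{i\ge m}\|K_{i+1}-K_i\|+O(\eta)=O(\eta).\end{aligned}$$

For small $\eta$ this contradicts $\sigma<\sigma_0$. Hence $U$ meets $G$. □

This completes the proof of the theorem.

**Remark.** Ritov's theorem calls the convergence uniform on $\{c_1\le\bar c\}$, where $\bar c<1$. One might read this as the assertion that $\sup(c_i-c_\infty)$ and $\sup\|u_i-u_\infty\|$, taken over that set, tend to zero. Under the hypotheses of part (i), this assertion holds if and only if $\bar c<1-\sigma_0^-$.

If $\bar c<1-\sigma_0^-$, every such run has $\sigma_\infty=\sigma_0$, and Lemma 3 applies with $m=1$ and $\gamma=1-\bar c-\sigma_0^-$.

Otherwise $\sigma=\sigma_0^-\ge1-\bar c$ is a positive eigenvalue. Take $u\in N(\sigma I-Q)$ with $\|u\|^2=\sigma$, which is a fixed point of every step, and a unit vector $e\in N(\sigma_0I-Q)$. For small $s\ne0$,

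$$\phi(u+se)=2(\sigma^2+\sigma_0s^2)^{1/2}-\sigma-s^2>\sigma,$$

so the run from $u+se$ has $c_1\le\bar c$ and $\sigma_\infty=\sigma_0$. For fixed $i$, however, $u_i\to u$ as $s\to0$. Hence $c_i-c_\infty\to\sigma_0-\sigma$ and $\|u_i-u_\infty\|^2\to\sigma_0+\sigma$, and neither supremum tends to zero.
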